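# Blind Identification of Nonlinear Feedback Networks with Known Gains, Unknown Invertible Sensors, and Analytic Disturbance Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ feedback loops settles at the fixed point $x=F(\mathrm{diag}(\gamma)x)+u$. We ask what its outputs reveal when only the gains $\gamma$ are known. The coupling $F$ is an unknown smooth map that may contain cycles, the disturbance $u$ may have dependent components, and the actions $\mathrm{diag}(\gamma)x$ are recorded through an unknown diffeomorphism. We assume that the fixed point is well posed and that $u$ has a gain-invariant density that is positive, real-analytic, and vanishes at infinity. For every such system, the output distributions at almost every choice of $4n^2+3n+3$ gain vectors, taken from an arbitrarily small open set, determine the coupling, the disturbance law, and the sensors globally, up to a signed unit for each channel. Among analytic systems, under a curvature condition that all nondegenerate Gaussian disturbances satisfy, $4n+4$ generic points on one generic parabolic gain path suffice. This count has the optimal order, because fewer than $n$ regimes never determine the sensors. Exactly proportional gains also fail, and additive probing of the signals at a fixed gain reveals nothing about the coupling. Identification yields the spectral radius of the loop at every state and every gain. For independent samples and a compact model class, it also yields shrinking confidence intervals that need no eigenvalue gap.

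## I. Introduction

An observer of a feedback network often knows how hard each loop pushes and little else. Fund leverage is disclosed and controller settings are logged. The medium that couples the loops is nonlinear, the disturbances share hidden causes, and the recorded quantities may be uncalibrated mixtures of the internal signals. A stability monitor has to recover the coupling from these records.

Woo [1] proposed treating the disclosed gains as the source of identification. For a linear network with loop matrix $\Phi\,\mathrm{diag}(\gamma)$, that paper proves local identification of $\Phi$ under a rank condition and exact recovery of resolvent rows and columns under open-set gain variation. Besides the gains, it uses directly measured channels, a signal observed before the feedback acts, and a calibrated reversal observed afterward. Its application has no such clean signal, and its gains trend together. This leaves open how much the gains identify by themselves.

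We show that they identify the whole system, even when the coupling and the sensors are unknown nonlinear maps. The price is an assumption on the disturbance: its law must not depend on the gains, and its density must be positive, analytic, and vanishing at infinity. Any disturbance with an independent nondegenerate Gaussian summand has such a density.

The difficulty is that three unknown functions must be separated using finitely many distributions. A change in the disturbance law might be offset by changes in the coupling and the sensors. We rule this out at the state of zero action, where every regime involves the same disturbance value. There, a discrepancy of degree $d$ between two log densities grows like $\gamma^{-d}$ as the gains tend to zero together. Everything that could offset it lies in a family of dimension $O(n^2)$, uniformly in $d$, and grows more slowly. This comparison is algebraic, so its conclusion transfers to generic gains in any open set.

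*Contributions.* All results use Assumptions 1–3 below.

(i) Every system is globally identified, up to channel units, by almost every design of $4n^2+3n+3$ gain vectors (Theorem 1). No rank, sparsity, or genericity condition is placed on the system.

(ii) Under a curvature condition on the density, $4n+4$ generic points on a generic parabola determine the disturbance law and the Taylor series of the coupling and the sensors. They therefore determine the whole system within the analytic class (Theorem 2).

(iii) Identification fails with fewer than $n$ regimes, with proportional gains, and with signal probing in place of gain variation. It can also fail if the density is only smooth (Theorem 3).

(iv) The state-dependent spectral radius is identified. For independent samples and a compact model class, it has shrinking confidence intervals that are valid at all sample sizes (Corollary 1).

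**Table I.** The setting and its nearest neighbors.

| Framework | Coupling | Disturbances | Sensors | Variation used |
|---|---|---|---|---|
| Regulator switching [2] | linear, delay in the loop | dependent | direct | known regulators |
| Known actuation [1] | linear, cyclic | partly observed | direct | known gains and a reversal |
| Simultaneous equations [5], [6] | nonlinear, cyclic | dependent | direct | continuous shifters |
| Latent causal models [14]–[16] | nonlinear, acyclic | independent | unknown, invertible | finitely many interventions |
| **This paper** | nonlinear, cyclic | dependent, analytic density | unknown, invertible | finitely many known gains |

## II. Related Work

*Closed-loop and network identification.* The idea that changing the feedback can replace external excitation goes back to Söderström, Ljung, and Gustavsson [2], for linear systems with measured inputs and outputs. Network identifiability theory mostly asks which nodes must be excited or measured, both for linear networks [3] and for nonlinear acyclic networks with a known graph [4]. We take the diagonal gain structure and the algebraic fixed point from [1].

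*Simultaneous equations.* Matzkin [5] and Berry and Haile [6] identify nonlinear simultaneous systems with dependent errors. They observe the endogenous variables and use continuously varying shifters. Like them, we work from the change-of-variables formula. Torgovitsky [7] and D'Haultfœuille and Février [8] use discrete instruments in triangular models by anchoring at a point where the regimes agree. The state of zero action plays a similar role here.

*Cyclic causal models.* Linear cyclic models with hidden confounders can be identified from surgical interventions [9] or shifts [10]. Mooij and Heskes [11] model interventions on a node's activity, which resemble gain changes. For nonlinear cyclic models with independent noise, soft interventions identify a Markov equivalence class [12]. Schwank and Drton [13] identify the drift of a stationary diffusion on a known graph without 2-cycles, under convexity conditions. These works observe the variables directly.

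*Unknown sensors.* Causal representation learning allows an unknown nonlinear observation map. The results in [14]–[16] assume an acyclic latent model with independent noise. Under general soft interventions, [16] recovers the graph and recovers each variable up to mixing with some of its parents. Those results do not need the size of each intervention, whereas ours do. To our knowledge, no earlier result recovers a nonlinear cyclic coupling with dependent disturbances through unknown nonlinear sensors without opening a loop.

*Generic experiments.* Lemma 1 is a version of the dimension count in Sontag [17]. It handles finitely many unknown parameters. Our main step, Lemma 2, reduces an unknown density to finitely many parameters.

## III. Problem Formulation

### A. Observation model

Channel $j$ has a signal $x_j$, a known gain $\gamma_j>0$, and an action $z_j$. With $\Gamma=\mathrm{diag}(\gamma)$,

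$$
z=\Gamma x,\qquad x=F(z)+u,\qquad y=g(z). \tag{1}
$$

Only $y$ and $\gamma$ are observed. A *model* is a triple $(F,\mu,g)$, where $\mu$ is the density of $u$.

**Assumption 1 (Coupling and sensors).** The map $F:\mathbb R^n\to\mathbb R^n$ is $C^\infty$, with $F(0)=0$. The map $g$ is a $C^\infty$ diffeomorphism from $\mathbb R^n$ onto a fixed submanifold $\mathcal Y\subset\mathbb R^N$ of possible readings. Neither depends on $\gamma$.

The condition $F(0)=0$ is a normalization, since a constant can be moved into $u$.

**Assumption 2 (Disturbances).** The density $\mu$ does not depend on $\gamma$. It is positive and real-analytic on $\mathbb R^n$, and it tends to zero at infinity.

Examples include multivariate Student laws and the convolution of any law with a nondegenerate Gaussian.

**Assumption 3 (Well-posedness).** At each gain vector considered, $z\mapsto\Gamma^{-1}z-F(z)$ is an orientation-preserving diffeomorphism of $\mathbb R^n$.

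This holds if $x\mapsto F(\Gamma x)$ is a contraction, or if $F(z)=\Phi z$ with $\rho(\Phi\Gamma)<1$.

A *design* is a finite list of gain vectors, called *regimes*. A *rival* is a model that satisfies Assumptions 1–3 at the design and gives the same law of $y$ as the true model in every regime. For any invertible diagonal matrix $B$, the *change of units*

$$
\tilde F(z)=BF(B^{-1}z),\qquad \tilde u=Bu,\qquad \tilde g(z)=g(B^{-1}z) \tag{2}
$$

gives a rival. A design *identifies* the model if it has no other rivals. When $g$ is known, (2) forces $B=I$.

### B. The likelihood, derived

We use reciprocal gains $s_j=1/\gamma_j$ and write

$$
S=\mathrm{diag}(s),\qquad p_J(s)=\det(S-J),\qquad \ell=\log\mu,\qquad \Phi=F'(0).
$$

The density of the actions is

$$
h(z,s)=\mu\big(Sz-F(z)\big)\,p_{F'(z)}(s). \tag{3}
$$

The right side is analytic in $s$ on all of $\mathbb R^n$, including values at which the network is not well posed. We use (3) to define $h$ there.

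For a rival $(\tilde F,\tilde\mu,\tilde g)$, define $\tilde\ell$ and $\tilde\Phi$ in the same way, and put

$$
\chi=\tilde g^{-1}\circ g,\quad G=\tilde F\circ\chi,\quad J=F',\quad \tilde J=\tilde F'\circ\chi,\quad c=|\det\chi'|.
$$

Equality of the output laws says that, for every $z$ and every $s$ in the design,

$$
\mu\big(Sz-F(z)\big)\,p_{J(z)}(s)=c(z)\,\tilde\mu\big(S\chi(z)-G(z)\big)\,p_{\tilde J(z)}(s). \tag{4}
$$

## IV. Identifiability

**Theorem 1 (Global blind identification).** *Let a model satisfy Assumptions 1–3 on a nonempty open set $\mathcal G\subset(0,\infty)^n$ of gains. If $q\ge 4n^2+3n+3$, then Lebesgue-almost every design in $\mathcal G^q$ identifies the model.*

The exceptional set depends on the true model but not on the rival. Gains drawn independently from any density on $\mathcal G$ therefore work with probability one. The maps $F$ and $g$ need not be analytic.

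The proof uses two lemmas.

**Lemma 1 (Generic sampling).** *Let $\mathcal T\subset\mathbb R^k$ be open and connected. Let $E:\mathbb R^m\times\mathcal T\to\mathbb R$ be smooth, and analytic in its second argument. For $q\ge m+1$, almost every $(\tau_1,\dots,\tau_q)\in\mathcal T^q$ has the following property: whenever $E(\xi,\tau_i)=0$ for all $i$, the function $E(\xi,\cdot)$ is identically zero.*

*Proof.* We may take $q=m+1$. Suppose $E(\xi,\cdot)$ vanishes at each $\tau_i$ but not identically. Its zeros have finite order, so there are multi-indices $\beta_i$ and indices $j_i$ with

$$
\partial^{\beta_i}E(\xi,\tau_i)=0,\qquad \partial_{j_i}\partial^{\beta_i}E(\xi,\tau_i)\ne0,
$$

where derivatives are taken in $\tau$. For each of the countably many choices of indices, these conditions define a submanifold of $\mathbb R^m\times\mathcal T^q$ of dimension $m+qk-q=qk-1$. Its projection to $\mathcal T^q$ is null. ∎

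The next lemma uses standard facts about constructible sets, which are finite Boolean combinations of complex algebraic sets [18]:

- Projections of constructible sets are constructible (Chevalley's theorem).
- A constructible set that is closed in the usual topology is algebraic.
- A constructible subset of $\mathbb C^k$ that misses a nonempty open set has dimension less than $k$.
- A constructible set over a base of dimension $m$, with fibers of dimension at most $r$, has dimension at most $m+r$.

**Lemma 2 (Dominance).** *Fix $d\ge1$ and a nonempty Zariski-open set $\mathcal U\subset\mathbb C^k$. Suppose we are given:*

- *a rational map $s:\mathcal U\to\mathbb C^n$ without poles;*
- *a finite-dimensional normed space $W$ of rational functions without poles on $\mathcal U$;*
- *a closed algebraic cone $\mathcal X\subset W$ of dimension at most $K$;*
- *an algebraic set $\mathcal A\subset\mathbb C^{n\times n}$ of dimension $m$.*

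*Assume that along some sequence in $\mathcal U$, the quantity $\underline s=\min_j|s_j|$ tends to infinity and every element of $W$ is $o(\underline s^{\,d})$. Then, for $q\ge K+m+1$, almost every real tuple $(\tau_1,\dots,\tau_q)$ has the following properties.*

*(a) There is a constant $C$ with $\|X\|\le C\max_{i\le K}|X(\tau_i)|$ for all $X\in\mathcal X$.*

*(b) Let $f$ be a homogeneous polynomial of degree $d$, let $A\in\mathcal A$, and let $B$ be a real invertible matrix. Let $z\mapsto X_z$ be a smooth map from $\mathbb R^n$ to $W$ with values in $\mathcal X$. Suppose that, for every $i$, as $z\to0$,*

$$
X_z(\tau_i)=f\big((S(\tau_i)-A)Bz\big)+O\big(|z|\,\|X_z\|+|z|^{d+1}\big). \tag{5}
$$

*Then $f=0$ and $\|X_z\|=O(|z|^{d+1})$.*

*Proof.* The exceptional sets below are semialgebraic, so Fubini's theorem lets us choose the points successively.

(a) Each positive-dimensional irreducible component of $\mathcal X$ contains a nonzero function, and that function is nonzero at almost every real $\tau$. Imposing $X(\tau)=0$ therefore lowers the dimension. After $K$ steps, only $X=0$ remains. Compactness of the unit sphere in $\mathcal X$ gives $C$.

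(b) Fix such $\tau_1,\dots,\tau_K$. Call $(A,\tau)\in\mathcal A\times\mathcal U$ *bad* if there is a nonzero complex homogeneous polynomial $f$ of degree $d$ with this property: for every $v\in\mathbb C^n$, some $X\in\mathcal X$ agrees with $f((S(\cdot)-A)v)$ at $\tau_1,\dots,\tau_K,\tau$. By Chevalley's theorem, the bad pairs form a constructible set.

It is enough to check this property for real $v$. Indeed, the image of $\mathcal X$ under evaluation at the $K+1$ points is constructible, and it is closed by (a). It is therefore algebraic, and a polynomial map that sends $\mathbb R^n$ into it also sends $\mathbb C^n$ into it.

Let $\omega(\tau)$ be the norm of the evaluation functional at $\tau$ on $W$. For a bad pair, (a) gives

$$
\big|f((S(\tau)-A)v)\big|\le C\,\omega(\tau)\max_{i\le K}\big|f((S(\tau_i)-A)v)\big|.
$$

Take suprema over the complex unit ball and divide by the supremum of $|f|$ on that ball. With $\sigma_{\min}$ denoting the least singular value, we obtain

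$$
\sigma_{\min}\big(S(\tau)-A\big)^d\le C\,\omega(\tau)\max_{i\le K}\|S(\tau_i)-A\|^d. \tag{6}
$$

Now $\sigma_{\min}(S-A)\ge\underline s-\|A\|$, while $\omega=o(\underline s^{\,d})$ along the given sequence. For each fixed $A$, inequality (6) thus fails at some point, and by continuity on an open set. Hence the bad $\tau$ for that $A$ form a set of dimension at most $k-1$.

The tuples $(A,\tau_{K+1},\dots,\tau_{K+m+1})$ in which all $m+1$ pairs are bad therefore form a set of dimension at most

$$
m+(m+1)(k-1)=(m+1)k-1.
$$

Its projection to the $\tau$ coordinates lies in a proper algebraic set, whose real points are null. Choose $\tau_{K+1},\dots,\tau_{K+m+1}$ outside that set.

Suppose now that (5) holds. Apply (a) and absorb the term $|z|\,\|X_z\|$ to get $\|X_z\|=O(|z|^d)$. By Taylor's theorem, $\varepsilon^{-d}X_{\varepsilon B^{-1}v}$ has a limit as $\varepsilon\downarrow0$ for each real $v$. The limit lies in $\mathcal X$ and takes the value $f((S(\tau_i)-A)v)$ at every $\tau_i$. If $f\ne0$, all $m+1$ pairs are bad, contrary to our choice. So $f=0$, and a second application of (a) gives $\|X_z\|=O(|z|^{d+1})$. ∎

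*Proof of Theorem 1.* The map $\gamma\mapsto s$ preserves null sets. We apply the lemmas countably many times, always to objects defined by the true model alone. Fix a design outside the resulting null sets, and take any rival.

*Step 1: The models have the same state of zero action.* Apply Lemma 1 to $h(z,s)-\kappa p_A(s)$, with the $n^2+n+1$ parameters $(z,\kappa,A)$. At $z^*=\chi^{-1}(0)$, equation (4) reads

$$
h(z^*,s)=\kappa\,p_{\tilde\Phi}(s),\qquad \kappa=c(z^*)\tilde\mu(0)>0.
$$

By the lemma, this holds for all $s\in\mathbb R^n$. Put $s=\sigma\mathbf 1$, divide by $\sigma^n$, and let $\sigma\to\infty$. Then $\mu(\sigma z^*-F(z^*))\to\kappa$. Since $\mu$ vanishes at infinity, $z^*=0$. Comparing leading coefficients now gives

$$
\chi(0)=0,\qquad p_{\tilde\Phi}=p_\Phi.
$$

At a design point, both determinants in (4) therefore equal $p_\Phi(s)+O(|z|)$, and $p_\Phi(s)>0$. The mean value theorem gives

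$$
\log\frac{p_{J(z)}(s)}{p_{\tilde J(z)}(s)}=\Delta_z(s)\big(1+O(|z|)\big),
\qquad
\Delta_z=\frac{p_{J(z)}-p_{\tilde J(z)}}{p_\Phi}. \tag{7}
$$

*Step 2: The rival disturbance is a linear image of the true one.* Put $B=\chi'(0)$ and

$$
f(x)=\tilde\ell(x)-\ell(B^{-1}x).
$$

We claim that $f$ is constant. Otherwise, since $f$ is analytic, $f-f(0)$ has a first nonzero homogeneous Taylor term $f_d$, of some degree $d\ge1$.

We set up Lemma 2 with $\tau=s$ and $\mathcal U=\{p_\Phi\ne0\}$. Consider functions

$$
X=Q+P/p_\Phi,\qquad \deg Q\le d,\quad \deg P<n,
$$

where $Q$ and $P$ are polynomials in $s$. This decomposition is unique because $\deg p_\Phi=n$. Define

$$
\lambda(X)=\lim_{\sigma\to\infty}\sigma^{-d}X(\sigma\mathbf 1),\qquad X^\flat=X-\lambda(X)s_1^d,
$$

and let $W=\ker\lambda$. Then $X^\flat\in W$, and $W$ satisfies the growth condition of Lemma 2 along $s=\sigma\mathbf 1$.

Let $\ell^{[d]}$ be the Taylor polynomial of $\ell$ at zero through degree $d$. Let $\mathcal X\subset W$ be the Zariski closure of the family

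$$
\nu\left[\ell^{[d]}(Sv-w)-\ell^{[d]}(Ms-w')+\kappa+\frac{p_{A_1}(s)-p_{A_2}(s)}{p_\Phi(s)}\right]^\flat .
$$

Its complex parameters are two scalars $\nu,\kappa$, three vectors $v,w,w'$, and three matrices $M,A_1,A_2$. So $\mathcal X$ is a cone of dimension at most $K=3n^2+3n+2$, whatever the value of $d$. It depends only on $d$ and the true model. Take $\mathcal A=\mathbb C^{n\times n}$, so that $K+m+1=4n^2+3n+3$.

For the given rival, define

$$
Y_z(s)=\ell^{[d]}\big(Sz-F(z)\big)-\ell^{[d]}\big(B^{-1}(S\chi(z)-G(z))\big)-\log c(z)-f(0)+\Delta_z(s).
$$

Then $X_z=Y_z^\flat$ is smooth in $z$ and lies in $\mathcal X$, with $M=B^{-1}\mathrm{diag}(\chi(z))$. If $H$ is the degree-$d$ homogeneous part of $\ell^{[d]}$, then

$$
\lambda(Y_z)=H(z)-H\big(B^{-1}\chi(z)\big)=O(|z|^{d+1}).
$$

Also, $\|\Delta_z\|=O(\|X_z\|)$ by uniqueness of the decomposition. Take logarithms in (4), and use (7) together with

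$$
S\chi(z)-G(z)=(S-\tilde\Phi)Bz+O(|z|^2).
$$

At every design point this gives

$$
X_z(s)=f_d\big((S-\tilde\Phi)Bz\big)+O\big(|z|\,\|X_z\|+|z|^{d+1}\big).
$$

Lemma 2 yields $f_d=0$, a contradiction. Hence $\tilde\mu(x)$ is a constant multiple of $\mu(B^{-1}x)$.

*Step 3: Equation (4) holds at all gains.* For each $z\in\mathbb Q^n$, apply Lemma 1 to

$$
h(z,s)-\kappa\,\mu(Ms-w)\,p_A(s),
$$

with the $2n^2+n+1$ parameters $(\kappa,M,w,A)$. By Step 2, the right side of (4) has the form of the second term. Thus (4) holds for all $s\in\mathbb R^n$ and all rational $z$. By continuity it holds for all $s$ and $z$.

*Step 4: The rival is a change of units.* Fix $z$. By Step 3, $p_{J(z)}=R\,p_{\tilde J(z)}$ for a positive analytic function $R$ on $\mathbb R^n$. Both polynomials are affine in each $s_j$, and both contain $s_1\cdots s_n$ with coefficient one. For generic values of the other coordinates, they are nonconstant in $s_j$ and have the same zero. Thus $\partial R/\partial s_j=0$ for every $j$, and $R=1$.

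Cancel the determinants in (4). If all coordinates of $z$ are nonzero, then $x=Sz-F(z)$ ranges over $\mathbb R^n$ as $s$ does. Therefore

$$
\mu(x)=c(z)\,\tilde\mu(D_zx+w_z)\qquad\text{for all }x,
$$

where

$$
D_z=\mathrm{diag}\big(\chi_j(z)/z_j\big),\qquad w_z=D_zF(z)-G(z).
$$

The matrix $D_z$ is invertible, since $\mu$ is not constant along any line. So $x\mapsto D_zx+w_z$ carries the law $\mu$ to the law $\tilde\mu$, and it carries each marginal to the corresponding marginal. The marginal distribution functions are continuous and strictly increasing. In each coordinate there is consequently at most one increasing and one decreasing map with this property.

The pair $(D_z,w_z)$ thus takes finitely many values. By continuity it is constant on each open orthant. On that orthant $\chi$ is linear with matrix $D_z$, and letting $z\to0$ gives $D_z=\chi'(0)=B$ and $w_z=0$. Hence $B$ is diagonal, $\chi(z)=Bz$, $\tilde F(Bz)=BF(z)$, and $\tilde\mu$ is the density of $Bu$. This is (2). ∎

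## V. A Single Curved Gain Path Can Suffice

Gains that grow from a common launch date may stay close to one curve. The derivative-based recovery in [1] does not apply in that case, because it needs variation in every direction. We show that a curve can be enough, with only linearly many regimes.

Consider the parabola

$$
\gamma_j(t)=a_jt+b_jt^2,\qquad a_j>0,\quad b_j\ne0.
$$

Put $t_j=-a_j/b_j$, and let $\mathcal T=(0,t_+)$ be the maximal interval starting at zero on which all gains are positive. We require that

$$
t_1,\dots,t_n\text{ are distinct},\qquad \det\big(I-\Gamma(t_j)\Phi\big)\ne0\quad\text{for all }j. \tag{8}
$$

This holds for almost every $(a,b)$. Indeed, each determinant is rational in $(a,b)$ and tends to one when $(a,b)$ is scaled to zero. The vector $b$ may be arbitrarily small, so the gains may be arbitrarily close to proportional.

Below, subscripts on $\ell$ denote partial derivatives.

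**Assumption 4 (Curvature).** At the origin, $\ell_{jj}\ne0$ for all $j$, and the matrix $[\,2\ell_{jj}\ell_{jk}-\ell_j\ell_{jjk}\,]_{j,k}$ is invertible.

This holds for every nondegenerate Gaussian. It also holds whenever the origin is a nondegenerate local maximum of $\mu$.

**Theorem 2 (Identification along one path).** *Let a model satisfy Assumptions 1–4 along a parabola satisfying (8), for $t$ in an open interval $\mathcal I\subset\mathcal T$. For almost every choice of $4n+4$ times in $\mathcal I$, every rival has, after a change of units, the same density $\mu$ and the same Taylor series of $F$ and $g$ at zero. In particular, if the couplings and sensors of both models are analytic, the rival is a change of units.*

*Proof.* *Step 1: The state of zero action.* Apply Lemma 1 on $\mathcal T$ to

$$
h(z,s(t))\prod_j\gamma_j(t)-P(t),\qquad \deg P\le2n,
$$

with the $3n+1$ parameters $(z,P)$. At $z^*=\chi^{-1}(0)$ we obtain, for all $t\in\mathcal T$,

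$$
\mu\big(S(t)z^*-F(z^*)\big)\det\big(I-\Gamma(t)J(z^*)\big)=\kappa\det\big(I-\Gamma(t)\tilde\Phi\big),\qquad \kappa>0.
$$

Letting $t\downarrow0$ forces $z^*=0$ and $\kappa=\mu(0)$. Thus $p_{\tilde\Phi}=p_\Phi$ along the path, and (7) holds at the design points.

*Step 2: A space of dimension $O(n)$.* We have $s_j(t)=1/(b_jt(t-t_j))$. Let $W_1$ consist of the restrictions to the path of polynomials

$$
Q(s)=Q_0+\sum_jQ_js_j+\tfrac12\sum_{j,k}Q_{jk}s_js_k.
$$

These restrictions are bounded at infinity, and their only poles are at $0,t_1,\dots,t_n$, with order at most two. Hence $\dim W_1\le2n+3$. We will use three facts.

- (P1) The double pole at $t_j$ determines $Q_{jj}$.
- (P2) The double pole at zero determines $\sum_{j,k}Q_{jk}/(a_ja_k)$.
- (P3) Restriction to the path is injective on affine polynomials.

Put $P_0(t)=\det(I-\Gamma(t)\Phi)$ and

$$
W_2=\{P/P_0:\ \deg P\le2n,\ P(0)=0\}.
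$$

This space has dimension $2n$ and contains the restriction of $\Delta_z$. By (8), an element of $W_1\cap W_2$ has no poles, is bounded at infinity, and vanishes at zero. It is therefore zero.

Every element of $W=W_1\oplus W_2$ is $O(t^{-2})$ as $t\to0$. Lemma 2 thus applies for each $d\ge3$, with $\mathcal X=W$, $K=4n+3$, and $\mathcal A=\{\Phi\}$. Fix times that satisfy its conclusions for all these $d$.

*Step 3: Low orders.* For a multi-index $\beta$, put

$$
E_\beta(z)=z^\beta(\partial^\beta\ell)\big(-F(z)\big)-\chi(z)^\beta(\partial^\beta\tilde\ell)\big(-G(z)\big).
$$

Write $E_j$ and $E_{jj}$ for the terms with $\partial^\beta=\partial_j$ and $\partial^\beta=\partial_j^2$. Define

$$
\Pi_z=-\log c(z)+\sum_{|\beta|\le2}E_\beta(z)\frac{s^\beta}{\beta!}\in W_1.
$$

Take logarithms in (4) and expand in the increments $Sz$ and $S\chi(z)$. For any $d\ge2$, at the design points,

$$
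\Pi_z+\Delta_z=-\sum_{3\le|\beta|\le d}E_\beta(z)\frac{s^\beta}{\beta!}+O\big(|z|\,\|\Delta_z\|+|z|^{d+1}\big). \tag{9}
$$

With $d=2$, the norm bound in Lemma 2(a) gives $\|\Pi_z\|=O(|z|^3)$. Writing $B=\chi'(0)$, fact (P1) then gives

$$
\ell_{jj}(0)\,z_j^2=\tilde\ell_{jj}(0)\,(Bz)_j^2.
$$

So $B$ is diagonal, and we change the units of the rival to make $B=I$.

The part of $\Pi_z$ of degree one in $z$ is affine in $s$. By (P3), $\ell$ and $\tilde\ell$ have the same gradient at zero. Applying (P2) to the part of degree two shows that they have the same Hessian.

*Step 4: Induction.* Put $f=\tilde\ell-\ell$, $V(z)=\chi(z)-z$, and $U=F-G$. We prove that, for all $d\ge3$,

$$
f(x)-f(0)=O(|x|^d),\qquad V(z)=O(|z|^{d-1}),\qquad U(z)=O(|z|^{d-2}). \tag{10}
$$

Step 3 gives the case $d=3$. Assume (10), and let $f_d$ be the degree-$d$ Taylor term of $f$.

For $3\le|\beta|\le d$, the contribution of $V$ and $U$ to $E_\beta$ is $O(|z|^2|V|+|z|^3|U|)=O(|z|^{d+1})$. Hence

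$$
-E_\beta(z)=z^\beta(\partial^\beta f_d)(-\Phi z)+O(|z|^{d+1}).
$$

Here we may replace $G(z)$ by $\Phi z$ because $\partial^\beta f_d$ is constant when $d=3$, while $G(z)=\Phi z+O(|z|^2)$ when $d\ge4$. Now put

$$
X_z=\Pi_z+\Delta_z+\sum_{|\beta|\le2}z^\beta(\partial^\beta f_d)(-\Phi z)\frac{s^\beta}{\beta!}\in W.
$$

By (9) and the exact Taylor expansion of $f_d(Sz-\Phi z)$, the map $X_z$ satisfies (5). Lemma 2 gives $f_d=0$ and then $\|\Pi_z\|=O(|z|^{d+1})$.

By (P1), $E_{jj}=O(|z|^{d+1})$. By (10), every $E_\beta$ with $|\beta|=2$ is $O(|z|^d)$, so (P3) gives $E_j=O(|z|^d)$.

Let $V^\circ$ and $U^\circ$ be the Taylor terms of $V$ and $U$ of degrees $d-1$ and $d-2$. The degree-$d$ term of $E_{jj}$ and the degree-$(d-1)$ term of $E_j$ both vanish. With derivatives of $\ell$ evaluated at zero, this says

$$
2\ell_{jj}V_j^\circ+z_j\sum_k\ell_{jjk}U_k^\circ=0,
\qquad
\ell_jV_j^\circ+z_j\sum_k\ell_{jk}U_k^\circ=0,
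$$

after canceling a factor $z_j$ in the first equation. Eliminating $V_j^\circ$ gives

$$
\sum_k\big(2\ell_{jj}\ell_{jk}-\ell_j\ell_{jjk}\big)U_k^\circ=0\qquad\text{for every }j.
$$

Assumption 4 yields $U^\circ=0$ and then $V^\circ=0$. This proves (10) for $d+1$.

The analytic function $f$ is therefore constant. It is zero because both densities integrate to one. The Taylor series of $V$ and $U$ vanish, and since $g=\tilde g\circ\chi$ and $G=\tilde F\circ\chi$, the remaining claims follow. ∎

### A. Which designs fail

**Theorem 3 (Limits of identification).** *Let $n\ge2$. Parts (i)–(iii) hold for every model satisfying Assumptions 1–3.*

*(i) For every design of $q<n$ regimes, there is a rival $(F,\mu,\tilde g)$ that is not a change of units. If the model is analytic, the rival can be chosen analytic.*

*(ii) No design whose gain vectors are all proportional identifies the model.*

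*(iii) Fix the gains, and allow arbitrary known probing inputs $r$, so that $x=F(z)+u+r$. Every well-posed coupling $\tilde F$ reproduces the outputs for all $r$, with a suitable sensor map.*

*(iv) Theorem 1 is false if "real-analytic" in Assumption 2 is replaced by "$C^\infty$."*

*Proof.* (i) We construct a measure-preserving rearrangement, in the spirit of the counterexamples for nonlinear independent component analysis [19]. Let $h_1,\dots,h_q$ be the action densities. The differentials of the ratios $h_k/h_1$ have maximal rank $m\le n-2$, attained at some point $z_0$. Choose $m$ ratios with independent differentials there. Add coordinate functions to obtain $n-2$ functions with independent differentials at $z_0$, and let $\Omega$ be the wedge product of their differentials. Then $\Omega$ is closed, and maximality of $m$ gives $d(h_k/h_1)\wedge\Omega=0$ everywhere.

Choose a smooth compactly supported function $\psi$ with $d\psi\wedge\Omega\ne0$ at $z_0$. Define a vector field $\xi$ by

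$$
\iota_\xi(h_1\,dz)=d\psi\wedge\Omega.
$$

Each form $\iota_\xi(h_k\,dz)=(h_k/h_1)\,d\psi\wedge\Omega$ is closed. The field is bounded, so its flow is complete and preserves every $h_k$. For a small positive time, the flow map $\varphi$ is not the identity and has bounded displacement. It is therefore not linear. Take $\tilde g=g\circ\varphi$.

In the analytic case, Whitney's approximation theorem [20] provides an analytic function whose gradient is within any prescribed positive continuous tolerance of $\nabla\psi$. Use it in place of $\psi$, with a tolerance that keeps $\xi$ bounded and nonzero at $z_0$. The flow is then analytic.

(ii) Suppose all gain matrices are multiples of $\Gamma_0$. Take an invertible nondiagonal matrix $M$, and put $C=\Gamma_0^{-1}M\Gamma_0$. The model

$$
\tilde F(z)=CF(M^{-1}z),\qquad \tilde u=Cu,\qquad \tilde g(z)=g(M^{-1}z)
$$

has actions $Mz$ and the same outputs in every regime.

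(iii) Put $T(z)=Sz-F(z)$ and $\tilde T(z)=Sz-\tilde F(z)$. With $\tilde g=g\circ T^{-1}\circ\tilde T$, both models have output $g(T^{-1}(u+r))$.

(iv) Take $F=0$, $\mathcal G=(1,2)^n$, and a smooth positive density that vanishes at infinity and is constant on the unit ball. Every action density is then constant on that ball. Composing $g$ with a nontrivial volume-preserving diffeomorphism supported in the ball changes no output law. ∎

For an analytic model that satisfies Assumptions 1–4 on an open set of gains, the least number of regimes that identifies it among analytic models thus lies between $n$ and $4n+4$. The lower bound concerns the whole model, including its sensors.

## VI. Estimation and Monitoring

The loop matrix at reading $y$ and gain $\gamma$ is

$$
L(y,\gamma)=F'\big(g^{-1}(y)\big)\,\Gamma.
$$

A change of units replaces $L$ by $BLB^{-1}$. An identifying design therefore determines the spectrum of $L$, its zero pattern, and the product of its entries around every cycle. This holds at all readings and all gains, including gains that were never used.

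Inference on $\rho(L)$ near repeated eigenvalues is an obstacle in [1]. Once identification is global, one can instead project a confidence set for the output laws.

Suppose we have $T$ independent readings from each of $q$ regimes. Let $\mathrm{dist}(P,Q)$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$, under the standard Gaussian measure on $\mathbb R^N$. This is a kernel discrepancy in the sense of [21]. For $\alpha\in(0,1)$, put

$$
\varepsilon_T=\frac{1+\sqrt{2\log\big(qT(T+1)/\alpha\big)}}{\sqrt T}.
$$

Let $\mathcal K$ be a class of models that satisfy Assumptions 1–3 at the design. Assume it is compact under locally uniform convergence of $(F,F',\mu,g,g^{-1})$. Let $\mathcal K_T$ contain the models in $\mathcal K$ whose output law is within $\varepsilon_T$ of the empirical law in every regime. Let $I_T(y,\gamma)$ be the smallest closed interval containing their values of $\rho(L(y,\gamma))$.

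**Corollary 1 (Spectral intervals without a gap condition).** *For every true model in $\mathcal K$, with probability at least $1-\alpha$,*

$$
\rho\big(L(y,\gamma)\big)\in I_T(y,\gamma)\qquad\text{for all }T,\ y,\ \gamma.
$$

*If the design identifies the true model within $\mathcal K$, then on the same event the interval lengths tend to zero, uniformly on compact sets of $(y,\gamma)$.*

*Proof.* An empirical characteristic function is an average of $T$ independent unit vectors in $L^2$. Its expected distance from its mean is at most $T^{-1/2}$, and changing one observation changes that distance by at most $2/T$. By the bounded differences inequality, as in [21], the distance exceeds $T^{-1/2}+\delta$ with probability at most $e^{-T\delta^2/2}$. A union bound over regimes and sample sizes shows that the true model lies in every $\mathcal K_T$ with probability at least $1-\alpha$.

On that event, take models in $\mathcal K_T$ along any sequence $T\to\infty$. Their output laws are within $2\varepsilon_T$ of the true ones. Along a convergent subsequence, their action densities converge in $L^1$, by (3) and Scheffé's lemma. Their output laws therefore converge weakly to those of the limit model. The limit is thus a rival, and hence a change of units. Joint continuity of $\rho(L(y,\gamma))$ in the model and in $(y,\gamma)$ completes the proof. ∎

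The corollary gives neither a rate nor an efficient algorithm.

## VII. Case Study: The Linear Rebalancing Model

In [1], a pre-window signal $r_1$ produces the displacement

$$
r_2=\Phi\Gamma(r_1+r_2)+v.
$$

The application there uses the full-period output $x=r_1+r_2$, for which the reversal regression mixes coupling with confounding. This output satisfies (1) with $F(z)=\Phi z$ and $u=r_1+v$. Since $z=\Gamma x$ can be computed, $g$ is the identity and there is no ambiguity of units.

Suppose that $r_1+v$ satisfies Assumption 2 and that $\rho(\Phi\Gamma)<1$ on the gain set. Theorem 1 then identifies $\Phi$ globally from the laws of $x$ alone. It needs no pre-window observation, no reversal, and no calibration of the reversal share. The same conclusion holds when $\Phi z$ is replaced by any smooth well-posed nonlinear impact function. Under Assumption 4, Theorem 2 identifies $\Phi$ even when all gains follow a single parabola satisfying (8). These conclusions use the whole output distribution, and Assumption 2 is an addition to the conditions of [1].

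## VIII. Conclusion

Finitely many generic known gains determine a smooth, well-posed feedback network and its invertible sensors up to channel units, provided that the disturbance density is gain-invariant, positive, analytic, and vanishing at infinity. For analytic systems satisfying the curvature condition, the number of regimes needed has order $n$. With unknown sensors, signal probing at a fixed gain cannot recover the coupling at all, so gain variation supplies information that such probing does not.

Three questions remain open: whether $O(n)$ unstructured gain vectors suffice in Theorem 1, which nonanalytic densities still permit identification, and how fast the spectral intervals can shrink.

## References

[1] J. Woo, "Output-only identification and spectral monitoring of coupled feedback networks with known time-varying actuation," arXiv:2608.25844, 2026.

[2] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Autom. Control*, vol. 21, 1976.

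[3] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] R. Anantharaman, R. Vizuete, J. M. Hendrickx, and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943, 2026.

[5] R. L. Matzkin, "Identification in nonparametric simultaneous equations models," *Econometrica*, vol. 76, 2008.

[6] S. T. Berry and P. A. Haile, "Identification of nonparametric simultaneous equations models with a residual index structure," *Econometrica*, vol. 86, 2018.

[7] A. Torgovitsky, "Identification of nonseparable models using instruments with small support," *Econometrica*, vol. 83, 2015.

[8] X. D'Haultfœuille and P. Février, "Identification of nonseparable triangular models with discrete instruments," *Econometrica*, vol. 83, 2015.

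[9] A. Hyttinen, F. Eberhardt, and P. O. Hoyer, "Learning linear cyclic causal models with latent variables," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," arXiv:1506.02494, 2015.

[11] J. Mooij and T. Heskes, "Cyclic causal discovery from continuous equilibrium data," arXiv:1309.6849, 2013.

[12] A. Turkoglu, M. G. Sethuraman, and F. Fekri, "SCOUT: Cyclic causal discovery under soft interventions with unknown targets," arXiv:2605.16620, 2026.

[13] R. Schwank and M. Drton, "Fingerprints of feedback cycles in stationary diffusions," arXiv:2611.11288, 2026.

[14] J. von Kügelgen et al., "Nonparametric identifiability of causal representations from unknown interventions," in *Proc. NeurIPS*, 2023.

[15] B. Varıcı, E. Acartürk, K. Shanmugam, and A. Tajer, "General identifiability and achievability for causal representation learning," arXiv:2310.15450, 2023.

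[16] I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang, "Causal representation learning from general environments under nonparametric mixing," in *Proc. AISTATS*, 2025; arXiv:2604.23800.

[17] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[18] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976, Chs. 2–3.

[19] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

[20] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[21] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.
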